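\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{From a Continuum to Discrete Mobiles: A Size-Independent Margin for Association and Power Control in Multichannel Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel selection, base station association and power control are studied for an uplink with fixed SINR targets, arbitrary gains, any number of base stations per channel, and no peak power limits. Let $\beta$ be the largest value of $\gamma/(1+\gamma)$ over the targets $\gamma$. We show that if the continuum model of the network is feasible with all loads divided by $(1-\sqrt\beta)^2$, then the discrete mobiles can be served, with less total power, whatever the size of the network. Given a continuum solution with any fixed larger margin, a randomized probing and eviction algorithm finds a discrete solution of no greater total power, in an expected number of steps linear in the number of mobiles. The factor $(1-\sqrt\beta)^2$ is best possible for every $\beta$ if channels may overlap. For two orthogonal channels and $\beta\le 1/16$, the factor $1-\sqrt\beta/4$ is insufficient. The proofs also give a sharp counterpart of the Marcus--Spielman--Srivastava theorem for the spectral radius of sums of entrywise nonnegative rank-one matrices.
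\end{abstract}

\section{Introduction}
A cellular operator usually holds several frequency channels and reuses each of them at many base stations~(BSs). A mobile must therefore be given a channel, a BS and a transmit power that together meet its target signal to interference plus noise ratio~(SINR). These decisions are coupled across the whole network. When one mobile joins a channel, the others on that channel raise their powers, which forces further increases elsewhere. If this feedback is too strong anywhere, no choice of powers meets the targets.

For a single channel the problem is well understood. Foschini \& Miljanic~\cite{FM} gave a distributed power control algorithm. Yates~\cite{Yates} and Hanly~\cite{Hanly} showed that when each mobile also joins the BS at which it needs the least power, the iteration reaches the optimum of any feasible network. Liu et~al.~\cite{Liu} treat multiantenna BSs. This theory does not cover the choice of a channel~\cite[Section~VI]{Yates}. Singh et~al.~\cite{SKS} studied multichannel networks in which every channel has exactly one BS. They analyzed both discrete mobiles and a continuum of mobiles, and used the continuum to design tolls for the discrete system. They left open the extension to several BSs per channel.

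The continuum is attractive because a class of mobiles can be split among channels. It is also the usual model of interference averaging by frequency hopping. Its justification is that each mobile offers only a small load. In a large network this justification is incomplete. If mobiles choose channels independently in the continuum proportions, some neighborhood is likely to be overloaded. Moving one mobile out of that neighborhood changes the interference at every BS that hears it, on two channels. We therefore ask how much spare capacity in the continuum guarantees that the discrete mobiles can be served, at what cost in power, and by what procedure. For general networks, the rounding methods we know of need a margin that grows with the number of BSs, or with how widely a mobile is heard~(Section~\ref{sec:rounding}).

We obtain the following answers, for arbitrary gains and without peak power limits. Let $\beta_i=\gamma_i/(1+\gamma_i)$ be the load of a mobile with target $\gamma_i$, and let $\beta=\max_i\beta_i$.
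\begin{enumerate}
\item If the continuum supports the loads $\beta_i/(1-\sqrt\beta)^2$, then the discrete network is feasible, with at most $1-\sqrt\beta$ times the total power of that continuum solution~(Theorem~\ref{thm:main}). For the voice target $\gamma=1/32$ quoted in~\cite{SKS}, this is a margin of less than $1.7$~dB in a network of any size.
\item With any fixed larger margin, a continuum solution is converted into a discrete one by a procedure that admits mobiles one at a time and occasionally evicts a cycle of mutual interferers. The expected number of steps is linear in the number of mobiles, and the final total power is at most that of the continuum solution~(Theorem~\ref{thm:alg}).
\item If channels may overlap, the factor $(1-\sqrt\beta)^2$ cannot be increased, for any $\beta$~(Theorem~\ref{thm:sharp}). For orthogonal channels and $\beta\le1/16$, the best factor lies between $1-2\sqrt\beta$ and $1-\sqrt\beta/4$~(Theorem~\ref{thm:two}). With one BS per channel, $1-\beta$ is enough for feasibility. Thus channel reuse raises the worst-case loss to order $\sqrt\beta$.
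\end{enumerate}
The continuum solution is an input to these results. Any solution will do, and we do not address the nonconvex problem of finding the best one.

Section~\ref{sec:prelim} collects facts about nonnegative matrices and reviews earlier rounding methods. Section~\ref{sec:model} describes the two network models and compares them. Section~\ref{sec:alg} gives the algorithm and relates it to pricing. Section~\ref{sec:lower} constructs networks in which the margin is needed, and Section~\ref{sec:concl} lists some remaining questions. The Appendix states the underlying result on random matrices.

\section{Matrix Preliminaries}
\label{sec:prelim}
\subsection{Nonnegative Matrices}
Let $F$ be an entrywise nonnegative matrix indexed by $\cM=\{1,\dots,M\}$. We write $F_S$ for its principal submatrix on $S\subseteq\cM$, $\spr$ for spectral radius, $e_j$ for a unit vector, and $\one$ for the all-ones vector. Vector inequalities are componentwise.

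\begin{definition}
A set $S$ is \emph{stable} if $\spr(F_S)<1$. Put $\Delta(S)=\det(I-F_S)$ if $S$ is stable, and $\Delta(S)=0$ otherwise. The empty set is stable, with $\Delta(\emptyset)=1$. For stable $S$ and $i\notin S$, the \emph{echo} of $i$ in $S$ is
\[
\eta(i,S)=F_{ii}+F_{iS}(I-F_S)^{-1}F_{Si}.
\]
\end{definition}

By the Perron--Frobenius theorem, subsets of stable sets are stable, and $\spr(F_S)$ is an eigenvalue of $F_S$. Hence $S$ is stable if and only if $\det(I-tF_S)>0$ for all $t\in[0,1]$. In particular, $S$ is stable if and only if $\Delta(S)>0$.

\begin{lemma}
\label{lem:schur}
If $S$ is stable and $i\notin S$, then $\Delta(S\cup\{i\})=[1-\eta(i,S)]^+\Delta(S)$, where $[x]^+=\max(x,0)$. Consequently $\Delta\le1$.
\end{lemma}
\begin{IEEEproof}
For $t\in[0,1]$, let $\eta_t$ be the echo computed with $tF$ in place of $F$. The Schur complement formula gives
\[
\det(I-tF_{S\cup\{i\}})=(1-\eta_t)\det(I-tF_S).
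\]
Now $\eta_t$ is a power series in $t$ with nonnegative coefficients, so it is nondecreasing. Thus $S\cup\{i\}$ is stable exactly when $\eta_1<1$, and the claim follows.
\end{IEEEproof}

\subsection{Loop Erasure}
A \emph{walk} is a finite nonempty sequence of indices. Its weight is the product of the entries of $F$ along its steps. A \emph{path} is a walk $P=(l_0,\dots,l_n)$, $n\ge0$, with distinct indices. We also write $P$ for its set of indices, so that $|P|=n+1$. The weight of $P$, and the weight of the cycle obtained by closing it, are
\[
w(P)=F_{l_0l_1}\cdots F_{l_{n-1}l_n},\qquad w^\circ(P)=w(P)F_{l_nl_0}.
\]
Let $\cP_i$ be the set of paths that start at $i$.

The \emph{loop erasure} of a walk is the following path. It starts at the first index $l_0$ of the walk, and $l_{s+1}$ is the index that follows the last visit to $l_s$. It ends when that last visit is the end of the walk. The next formula is standard~(Lawler \& Limic~\cite[Chapter~9]{LL}).

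\begin{lemma}
\label{lem:lerw}
Let $S$ be stable and let $P\subseteq S$ be a path. The walks in $S$ with loop erasure $P$ have total weight $w(P)\Delta(S\setminus P)/\Delta(S)$.
\end{lemma}
\begin{IEEEproof}
Such a walk decomposes uniquely into a closed walk at $l_0$ in $S$, the step to $l_1$, a closed walk at $l_1$ in $S\setminus\{l_0\}$, and so on, ending with a closed walk at $l_n$. The closed walks at $l$ in a stable set $T$, including the trivial one, have total weight $[(I-F_T)^{-1}]_{ll}=\Delta(T\setminus\{l\})/\Delta(T)$. The product of these ratios telescopes.
\end{IEEEproof}

Expand $(I-F_S)^{-1}$ as a sum over walks and group the walks by their loop erasures. For stable $S$ this gives
\begin{align}
\eta(i,S)\,\Delta(S)&=\sum_{P\in\cP_i:\,P\subseteq S\cup\{i\}}w^\circ(P)\,\Delta(S\setminus P), && i\notin S,\label{eq:echo}\\
[(I-F_S)^{-1}\one]_i\,\Delta(S)&=\sum_{P\in\cP_i:\,P\subseteq S}w(P)\,\Delta(S\setminus P), && i\in S.\label{eq:res}
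\end{align}

\subsection{Rounding}
\label{sec:rounding}
With one BS per channel, feasibility means that the loads at each BS sum to less than one~\cite{SKS}. The rounding theorem of Lenstra et~al.~\cite{LST} then adds at most $\beta$ to each sum. With several BSs per channel, one can freeze the continuum powers and round subject to one linear constraint per BS. Randomized rounding~(Raghavan \& Thompson~\cite{RT}) then needs a margin of order $\sqrt{\beta\log N}+\beta\log N$ for $N$ BSs. The method of Beck \& Fiala~\cite{BF} needs order $k\beta$ if each transmission is heard at $k$ or fewer BSs. Harris \& Srinivasan~\cite{HS} give bounds in terms of the column sums of the constraint matrix. None of these quantities is bounded here. We let the powers readjust, so that the quantity to control is a spectral radius.

Marcus, Spielman \& Srivastava~\cite{MSS} proved a dimension-free bound for Hermitian matrices in their solution of the Kadison--Singer problem. If $v_i$ are independent, finitely supported random vectors with $\sum_i\E v_iv_i^*=I$ and $\E\|v_i\|^2\le\epsilon$, then $\|\sum_iv_iv_i^*\|\le(1+\sqrt\epsilon)^2$ with positive probability. Polynomial-time algorithms for the associated partition problem were found recently~\cite{EJ,Kat,JSS}. Interference matrices are also sums of rank-one terms. However, the terms are not symmetric, and their Euclidean norms need not be small, so these results do not apply. We use entrywise nonnegativity instead.

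Our arguments borrow several ideas. Averaging a determinant over the random choices comes from~\cite{MSS}. The induction in Lemma~\ref{lem:local} is of the kind used for polymer systems and the Lov\'asz local lemma~(Gruber \& Kunz~\cite{GK}, Shearer~\cite{Shearer}, Scott \& Sokal~\cite{SS}), and in the counting method of Rosenfeld~\cite{Ros}. The algorithm follows the \emph{randomness recycler} of Fill \& Huber~\cite{FH}, which discards after a rejection only the choices that the rejection has biased. Its analysis by a weighted count of histories follows work on the algorithmic local lemma~\cite{MT,AIS}. The use of loop erasure was suggested by Wilson's algorithm~\cite{Wilson}.

\section{Discrete Mobiles and a Continuum of Mobiles}
\label{sec:model}
\subsection{System Model}
There are a set $\cM=\{1,\dots,M\}$ of mobiles, a finite set of channels, and a finite set $\cN$ of BSs. A site that listens on several channels is counted as several BSs. The power gain from mobile $i$, transmitting on channel $c$, to BS $j$ is $h_{icj}\ge0$. The noise power at each BS is $\sigma^2>0$.

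The channels are \emph{orthogonal} if each BS has nonzero gains on only one channel. Otherwise we say that they \emph{overlap}. Overlap can represent leakage between bands, or a choice among transmit beams. The model of~\cite{SKS} has orthogonal channels with one BS each.

Mobile $i$ has a target SINR $\gamma_i>0$ and load $\beta_i=\gamma_i/(1+\gamma_i)$, and $\beta=\max_i\beta_i$. A \emph{configuration} gives each mobile a channel $c_i$, a BS $a_i$ and a power $p_i$. It is \emph{feasible} if all the targets are met, that is, if
\begin{equation}
\label{eq:feas}
h_{ic_ia_i}\,p_i\ \ge\ \beta_i\Big(\sigma^2+\sum_{l\in\cM}h_{lc_la_i}\,p_l\Big)\qquad\text{for all }i.
\end{equation}
The sum includes the mobile's own signal, which is why $\beta_i$ appears in place of $\gamma_i$. The cost of the configuration is $C=\sum_ip_i$.

In the continuum model, mobile $i$ is replaced by a class of nonatomic mobiles of unit mass.

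\begin{definition}
\label{def:cont}
Let $0<\rho\le1$. A \emph{$\rho$-solution} consists of masses $x_{ic}\ge0$ with $\sum_cx_{ic}=1$, and power densities $\bar p_{ic}\ge0$, with the following property. If
\[
R_j=\sigma^2+\sum_{i,c}x_{ic}h_{icj}\bar p_{ic}
\]
denotes the power received at BS $j$, then each pair $(i,c)$ with $x_{ic}>0$ has a BS $j$ such that $h_{icj}\bar p_{ic}\ge(\beta_i/\rho)R_j$. The cost of class $i$ is $\bar C_i=\sum_cx_{ic}\bar p_{ic}$, and the total cost is $\bar C=\sum_i\bar C_i$.
\end{definition}

Thus class $i$ attains the SINR density $\beta_i/\rho$, and a smaller $\rho$ means a larger margin. Nothing is gained by letting members of one class use different powers on the same channel, since all of them can use the least sufficient power. Every feasible configuration is a $1$-solution of the same cost.

\begin{remark}
\label{rem:yates}
Fix $x$, for instance uniform hopping over the usable channels. The map
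\[
R\ \mapsto\ \Big(\sigma^2+\sum_{i,c:\,x_{ic}>0}x_{ic}h_{icj}\frac{\beta_i}{\rho}\min_{k\in\cN}\frac{R_k}{h_{ick}}\Big)_{j\in\cN}
\]
is a standard interference function. By~\cite{Yates}, its iterates converge to the received powers of the least $\rho$-solution with masses $x$, whenever there is one.
\end{remark}

\subsection{A Matrix Formulation}
\label{sec:matrix}
Fix a $\rho$-solution, and consider only pairs $(i,c)$ with $x_{ic}>0$. Assign to each pair a BS at which it needs the least power:
\[
j(i,c)\in\argmin_{j\in\cN}\frac{R_j}{h_{icj}},\qquad g_{ic}=\frac{\beta_i}{h_{icj(i,c)}},\qquad y_{ic}=(g_{ic}h_{icj})_{j\in\cN}.
\]
The choice of $j(i,c)$ and Definition~\ref{def:cont} give
\begin{equation}
\label{eq:two}
y_{ic}\le\frac{\beta_i}{R_{j(i,c)}}\,R,\qquad g_{ic}R_{j(i,c)}\le\rho\,\bar p_{ic}.
\end{equation}
The first inequality is the reason no assumption on the gains is needed. It says that a mobile's share of the received power is largest at its own BS.

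Suppose each mobile $i$ uses a channel $c_i$ and the BS $a_i=j(i,c_i)$. Define
\[
F_{il}=y_{lc_l}(a_i),\qquad X_i=y_{ic_i}e_{a_i}^{T}.
\]
The entry $F_{il}$ depends only on $c_i$ and $c_l$. If a set $S$ of mobiles is stable for $F$, put
\begin{equation}
\label{eq:powers}
r=\sigma^2(I-F_S)^{-1}\one,\qquad p_i=g_{ic_i}r_i,\quad i\in S.
\end{equation}
When only $S$ transmits, the power received at $a_i$ is $\sigma^2+\sum_{l\in S}F_{il}r_l=r_i$. So the mobiles of $S$ meet their targets with equality. Our task is to make $\cM$ stable.

From now on, $\E$ denotes expectation when the $c_i$ are independent and $c_i$ has distribution $(x_{ic})_c$. For $P\in\cP_i$, write $\hat w(P)=\sigma^2g_{ic_i}w(P)$.

\begin{lemma}
\label{lem:weights}
For all $i\in\cM$, $n\ge0$ and $0<z\le1/\rho$,
\begin{align}
\sum_{P\in\cP_i:\,|P|=n+1}\E w^\circ(P)&\le\beta_i\rho^n,\label{eq:cyc}\\
\sum_{P\in\cP_i}z^{|P|}\,\E\hat w(P)&\le z\rho\,\bar C_i.\label{eq:path}
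\end{align}
\end{lemma}
\begin{IEEEproof}
Let $A_i=\E X_i$ and $A=\sum_iA_i$. By the second inequality in~\eqref{eq:two},
\begin{equation}
\label{eq:AR}
(AR)_j=\sum_{i,c}x_{ic}h_{icj}g_{ic}R_{j(i,c)}\le\rho(R_j-\sigma^2).
\end{equation}
For $P=(i,l_1,\dots,l_n)$ we have
\[
w^\circ(P)=e_{a_i}^TX_{l_1}\cdots X_{l_n}y_{ic_i},\qquad w(P)=e_{a_i}^TX_{l_1}\cdots X_{l_n}\one.
\]
The indices are distinct, so taking expectations replaces each $X_{l_s}$ by $A_{l_s}$. All the matrices are nonnegative. We may therefore bound the sum over distinct indices by the sum over all $(l_1,\dots,l_n)$, which replaces the product by $A^n$. By~\eqref{eq:two} and~\eqref{eq:AR}, the left side of~\eqref{eq:cyc} is at most
\[
\sum_cx_{ic}\,e_{j(i,c)}^TA^ny_{ic}\le\sum_cx_{ic}\,\beta_i\frac{(A^nR)_{j(i,c)}}{R_{j(i,c)}}\le\beta_i\rho^n.
\]
Next, \eqref{eq:AR} gives $\sigma^2\one+zAR\le R$. Iterating, $\sigma^2\sum_{n\ge0}(zA)^n\one\le R$. So the left side of~\eqref{eq:path} is at most $z\sum_cx_{ic}g_{ic}R_{j(i,c)}$, and this is at most $z\rho\bar C_i$ by~\eqref{eq:two}.
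\end{IEEEproof}

\subsection{Feasibility and System Cost}
The next lemma shows that a bound on expected cycle weights is enough to produce a stable outcome.

\begin{lemma}
\label{lem:local}
Let $c_1,\dots,c_M$ be independent random variables with finitely many values. Let $F$ be a nonnegative matrix in which $F_{il}$ depends only on $c_i$ and $c_l$. Suppose that $0<\sqrt\beta\le\delta<1$ and that
\[
\sum_{P\in\cP_i:\,|P|=n+1}\E w^\circ(P)\le\beta(1-\delta)^{2n}\qquad\text{for all $i$ and all $n\ge0$.}
\]
Then $Z(S):=\E\Delta(S)$ satisfies $Z(S\cup\{i\})\ge(1-\delta)Z(S)$ whenever $i\notin S$. In particular, $\cM$ is stable with positive probability.
\end{lemma}
\begin{IEEEproof}
For every outcome,
\[
\Delta(S\cup\{i\})\ \ge\ \Delta(S)-\sum_{P\in\cP_i:\,P\subseteq S\cup\{i\}}w^\circ(P)\Delta(S\setminus P).
\]
If $S$ is stable, this follows from Lemma~\ref{lem:schur} and~\eqref{eq:echo}. If it is not, the right side is at most zero. The factors $w^\circ(P)$ and $\Delta(S\setminus P)$ depend on disjoint sets of variables. Hence
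\[
Z(S\cup\{i\})\ \ge\ Z(S)-\sum_{P\in\cP_i:\,P\subseteq S\cup\{i\}}\E w^\circ(P)\,Z(S\setminus P).
\]
We use induction on $|S|$. If $|P|=n+1$, then $S$ is obtained from $S\setminus P$ by adding $n$ elements, each to a set smaller than $S$. So $Z(S\setminus P)\le(1-\delta)^{-n}Z(S)$; when $S=\emptyset$ only $n=0$ occurs. Therefore
\[
Z(S\cup\{i\})\ge Z(S)\Big(1-\beta\sum_{n\ge0}(1-\delta)^n\Big)=Z(S)\Big(1-\frac\beta\delta\Big)\ge(1-\delta)Z(S).
\]
It follows that $Z(\cM)\ge(1-\delta)^M>0$.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Let $\sqrt\beta\le\delta<1$, and suppose the network has a $(1-\delta)^2$-solution. Then there is a probability distribution $\mu$ on feasible configurations such that
\[
\E_\mu\,p_i\le(1-\delta)\,\bar C_i\qquad\text{for every mobile }i.
\]
In particular, some feasible configuration has cost at most $(1-\delta)\bar C$.
\end{theorem}
\begin{IEEEproof}
Put $\rho=(1-\delta)^2$ and $z=1/(1-\delta)$. By~\eqref{eq:cyc}, Lemma~\ref{lem:local} applies. Let $\mu$ give the channel vector $(c_i)$ the probability $\Delta(\cM)\prod_ix_{ic_i}/Z(\cM)$. Then $\cM$ is stable on the support of $\mu$, and we use the powers~\eqref{eq:powers}. By~\eqref{eq:res}, on this support,
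\[
p_i\,\Delta(\cM)=\sum_{P\in\cP_i}\hat w(P)\Delta(\cM\setminus P).
\]
The right side is nonnegative for all other channel vectors. Independence, Lemma~\ref{lem:local} and~\eqref{eq:path} now give
\[
\E_\mu\,p_i\le\sum_{P\in\cP_i}\E\hat w(P)\,\frac{Z(\cM\setminus P)}{Z(\cM)}\le\sum_{P\in\cP_i}z^{|P|}\,\E\hat w(P)\le z\rho\,\bar C_i=(1-\delta)\bar C_i.
\]
Summing over $i$ proves the last assertion.
\end{IEEEproof}

Let $C^o$ be the system optimal cost for discrete mobiles, and let $\bar C^o(\rho)$ be the infimum of the costs of $\rho$-solutions. Each is infinite if the corresponding problem is infeasible. The theorem shows that, in every network,
\[
\bar C^o(1)\ \le\ C^o\ \le\ (1-\sqrt\beta)\,\bar C^o\big((1-\sqrt\beta)^2\big).
\]

\section{Admission by Probing and Eviction}
\label{sec:alg}
\subsection{The Proposed Algorithm}
The probability that independent choices make $\cM$ stable can be exponentially small in $M$. So we admit mobiles one at a time, and undo a few earlier choices when an admission fails.

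The admission test can be carried out by measurement. Let a stable set $S$ be transmitting, and let $i\notin S$ send a probe of power $g_{ic_i}$ on channel $c_i$. Once the mobiles of $S$ have readjusted their powers, the power received at $a_l$ has risen by $v_l$, where
\[
(v_l)_{l\in S}=(I-F_S)^{-1}F_{Si}.
\]
The power received at $a_i$ has risen by the echo $\eta=\eta(i,S)$. By linearity, a weaker probe gives the same information. Probing is a known way to test whether a new mobile can be accommodated~(see, e.g., Xiao et~al.~\cite{XSC}). Here we use the size of the echo as a rejection probability. With $v_i=1$, we have
\[
\eta=\sum_{k\in S\cup\{i\}}F_{ik}v_k,\qquad v_l=\sum_{k\in S\cup\{i\}}F_{lk}v_k\quad(l\in S).
\]

\noindent{\bf Probing and Cycle Eviction~(PCE):}
The input is a $\rho$-solution, with the BSs $j(i,c)$ of Section~\ref{sec:matrix}. Initially $S=\emptyset$ and all mobiles wait in a queue. Admitted mobiles use the powers~\eqref{eq:powers}. Evicted or rejected mobiles give up their channels and join the end of the queue in order of index. The algorithm stops when $S=\cM$ and $C\le\bar C$. Until then it performs one of two steps.
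\begin{enumerate}
\item \emph{Admission step, if $S\ne\cM$.} The first waiting mobile $i$ draws a fresh channel $c_i$ from $(x_{ic})_c$ and probes. With probability $[1-\eta]^+$ it joins $S$. Otherwise it sends a token to $k\in S\cup\{i\}$ with probability $F_{ik}v_k/\eta$. A mobile $l\in S$ that holds the token passes it to $k\in S\cup\{i\}$ with probability $F_{lk}v_k/v_l$. When the token returns to $i$, let $P\in\cP_i$ be the loop erasure of its walk, without the final return. Mobile $i$ is rejected, and the other mobiles of $P$ are evicted.
\item \emph{Power step, if $S=\cM$ and $C>\bar C$.} A token starts at mobile $i$ with probability $p_i/C$. From $l$ it moves to $k$ with probability $F_{lk}r_k/r_l$, and it stops with probability $\sigma^2/r_l$. The mobiles on the loop erasure $P$ of its walk are evicted.
\end{enumerate}

In words, the token is passed to a mobile in proportion to that mobile's share of the power, or of the rise in power, at the holder's BS. By Lemma~\ref{lem:schur}, the set $S$ is always stable.

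\begin{lemma}
\label{lem:token}
Condition on the channels of $S$ and, in an admission step, on $c_i$. An admission step ends in rejection with a given path $P\in\cP_i$, $P\subseteq S\cup\{i\}$, with probability at most $w^\circ(P)\Delta(S\setminus P)/\Delta(S)$. A power step evicts a given path $P$ with probability at most $\hat w(P)\Delta(\cM\setminus P)/(\bar C\,\Delta(\cM))$.
\end{lemma}
\begin{IEEEproof}
In an admission step, the factors $v_l$ cancel along the token's walk. So a walk from $i$ through $S$ back to $i$ has probability equal to its weight divided by $\eta$. These weights sum to $\eta$, and so the token returns almost surely. By Lemma~\ref{lem:lerw}, the probability of rejection with path $P$ is
\[
\frac{\min(1,\eta)}{\eta}\,w^\circ(P)\,\frac{\Delta(S\setminus P)}{\Delta(S)}.
\]
In a power step, the factors $r_l$ cancel in the same way. A walk that starts at $i$ has probability $\sigma^2g_{ic_i}/C$ times its weight, and these probabilities sum to one by~\eqref{eq:powers}. Apply Lemma~\ref{lem:lerw} and use $C>\bar C$.
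\end{IEEEproof}

\subsection{Convergence}
\begin{theorem}
\label{thm:alg}
Let $\sqrt\beta<\delta<1$, so that $\lambda:=1-\delta+\beta/\delta<1$. Given a $(1-\delta)^2$-solution, PCE stops almost surely at a feasible configuration of cost at most $\bar C$. Its number of steps $T$ satisfies
\[
\Pr(T\ge t)\le(1-\delta)^{-M}\lambda^t\quad(t=0,1,\dots),\qquad
\E T\le\frac{1+M\ln\frac1{1-\delta}}{\ln\frac1\lambda}.
\]
\end{theorem}
\begin{IEEEproof}
A \emph{history} $H$ lists the outcomes of successive steps: an admission, a rejection together with its path, or a power step together with its path. It does not record any channels. It determines the queue and the admitted set $S=S(H)$. Define $W(H)$ as a product with one factor per step. The factor is $1$ for an admission, $\E w^\circ(P)$ for a rejection with path $P$, and $\E\hat w(P)/\bar C$ for a power step with path $P$.

For channels $c_S=(c_l)_{l\in S}$, write $x(c_S)=\prod_{l\in S}x_{lc_l}$. Let $\Pr(H,c_S)$ be the probability that the run begins with $H$ and that the admitted mobiles then hold the channels $c_S$. We claim that
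\begin{equation}
\label{eq:inv}
\Pr(H,c_S)\le W(H)\,x(c_S)\,\Delta(S),
\end{equation}
where $\Delta(S)$ is evaluated at $c_S$. This is true for the empty history. Suppose it is true for $H$, and let $H'$ extend $H$ by one step. There are three cases.
\begin{enumerate}
\item \emph{Mobile $i$ is admitted.} We may assume that $S$ is stable at $c_S$. The probability is multiplied by $x_{ic_i}[1-\eta(i,S)]^+$. By Lemma~\ref{lem:schur}, so is the right side of~\eqref{eq:inv}.
\item \emph{Mobile $i$ is rejected with path $P$.} We sum over the discarded channels $c_P$, which include $c_i$. Only terms with $\Delta(S)>0$ contribute. In these, the factor $\Delta(S)$ in~\eqref{eq:inv} cancels the denominator in Lemma~\ref{lem:token}. Since $\Delta(S\setminus P)$ does not depend on $c_P$, and $w^\circ(P)$ depends on nothing else,
\begin{align*}
\Pr(H',c_{S\setminus P})&\le W(H)\,x(c_{S\setminus P})\,\Delta(S\setminus P)\sum_{c_P}x(c_P)\,w^\circ(P)\\
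&=W(H')\,x(c_{S\setminus P})\,\Delta(S\setminus P).
\end{align*}
\item \emph{A power step evicts $P$.} The computation is that of Case~2, with $\hat w(P)/\bar C$ in place of $w^\circ(P)$.
\end{enumerate}
This proves~\eqref{eq:inv}. Summing over $c_S$ and using $\Delta\le1$, we get $\Pr(H)\le W(H)$.

Put $z=1/(1-\delta)$, and let $\Psi_t$ be the sum of $W(H)z^{M-|S(H)|}$ over the histories of $t$ steps. Then $\Psi_0=z^M$. Compare the term of a history $H$ with the sum of the terms of its one-step extensions. If $S(H)\neq\cM$ and $i$ is first in the queue, \eqref{eq:cyc} shows that the sum is at most the original term times
\[
\frac1z+\sum_{P\in\cP_i}z^{|P|-1}\,\E w^\circ(P)\le1-\delta+\beta\sum_{n\ge0}(1-\delta)^n=\lambda.
\]
If $S(H)=\cM$, \eqref{eq:path} gives the factor
\[
\frac1{\bar C}\sum_i\sum_{P\in\cP_i}z^{|P|}\,\E\hat w(P)\le1-\delta\le\lambda.
\]
Hence $\Pr(T\ge t)\le\Psi_t\le z^M\lambda^t$. Finally, $\E T\le\int_0^\infty\min(1,z^M\lambda^t)\,dt$, which is the stated bound. The stopping rule ensures feasibility and $C\le\bar C$.
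\end{IEEEproof}

For example, take $\beta\le1/16$ and $\delta=2\sqrt\beta$. Then $\lambda=1-3\delta/4$ and $\lambda^{3/2}\le1-\delta$, so that $\E T\le\frac32M+\frac{2}{3\sqrt\beta}$.

\begin{remark}
1) An admission step needs only ordinary power control, measurements of received powers at the BSs, and the token. A power step also needs the total power. If only feasibility is required, the algorithm can stop as soon as $S=\cM$.

2) The theorem counts steps. It does not bound the settling time of power control or the length of the token's walk. A central implementation needs neither, because $P$ can be drawn one index at a time. Suppose that in an admission step $P$ begins with $(i,l_1,\dots,l_n)$. Let $v'$ be the vector $v$ computed for $S\setminus\{l_1,\dots,l_n\}$. By Lemma~\ref{lem:lerw}, the next index is $k$ with probability proportional to $F_{l_nk}v'_k$, where $k=i$ ends the path. A power step is handled likewise, with $r$ recomputed for the remaining mobiles and weight $\sigma^2$ for ending. Each step then requires the solution of $O(M)$ linear systems of size at most $M$.
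\end{remark}

\subsection{Pricing}
Let the action of a mobile be a channel and a BS. For an action profile, let $C$ be the least feasible total power, infinite if there is none. Let $C_{-i}$ be the same quantity with mobile $i$ removed. Charge each mobile for the extra power that it causes the others to spend, so that its power plus its toll equals $C-C_{-i}$. With one BS per channel, this is the toll of Singh et~al.~\cite{SKS}. They showed that the resulting game can have inefficient Nash equilibria. Starting from the output of PCE gives a guarantee on the equilibrium that is reached.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:alg}, every maximal sequence of better responses in the game with tolls that starts from the output of PCE ends at a feasible Nash equilibrium of cost at most $\bar C$.
\end{proposition}
\begin{IEEEproof}
This is the potential argument of~\cite{SKS}. At a feasible profile, $C_{-i}$ is finite and does not depend on the action of $i$. So a better response strictly reduces $C$. There are finitely many profiles, and initially $C\le\bar C$.
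\end{IEEEproof}

\section{Necessity of the Margin}
\label{sec:lower}
In this section all mobiles have the same load $\beta\in(0,1)$, and $m=\lceil1/\beta\rceil$. We must rule out every association, including those that do not use the BSs $j(i,c)$. The following certificate does this.

\begin{lemma}
\label{lem:cert}
Fix the channels $(c_i)$. Suppose a nonzero vector $q\ge0$ satisfies
\begin{equation}
\label{eq:cert}
h_{ic_ij}\,q_i\le\beta Q_j\quad\text{for all $i$ and $j$},\qquad\text{where }Q_j=\sum_lh_{lc_lj}\,q_l.
\end{equation}
Then no configuration with these channels is feasible.
\end{lemma}
\begin{IEEEproof}
Given powers $p$, let $i$ attain $\tau=\min\{p_l/q_l:q_l>0\}$. Then $\tau q\le p$. For every BS $j$,
\[
h_{ic_ij}p_i=\tau h_{ic_ij}q_i\le\beta\tau Q_j\le\beta\sum_lh_{lc_lj}p_l.
\]
Since $\sigma^2>0$, mobile $i$ violates~\eqref{eq:feas} at every BS.
\end{IEEEproof}

The constant $(1-\sqrt\beta)^2$ enters through a recurrence.

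\begin{lemma}
\label{lem:seq}
If $\theta>(1-\sqrt\beta)^2$, there is a bounded nondecreasing sequence $f$ with $f(0)=1$ and
\[
f(n)\le\beta\sum_{k=0}^nf(k)+\theta f(n+1)\qquad\text{for all }n\ge0.
\]
\end{lemma}
\begin{IEEEproof}
Define recursively
\[
s_n=\frac{1}{f(n)}\sum_{k=0}^nf(k)\ge1,\qquad f(n+1)=f(n)\max\Big(1,\frac{1-\beta s_n}{\theta}\Big).
\]
Then $f$ is nondecreasing and satisfies the inequality. Let $\kappa=\theta-(1-\sqrt\beta)^2>0$. If the maximum equals $1$, then $s_{n+1}=s_n+1$. Otherwise $0<1-\beta s_n<1$, and
\[
s_{n+1}-s_n=1+\frac{\theta s_n}{1-\beta s_n}-s_n=\frac{(1-\sqrt\beta\,s_n)^2+\kappa s_n}{1-\beta s_n}\ge\kappa.
\]
Thus $s_n\to\infty$, and so $f$ is eventually constant.
\end{IEEEproof}

\subsection{A Tree Network}
Choose integers $K\ge1$ and $d\ge m$, and numbers $\alpha,b\in(0,1)$ with
\begin{equation}
\label{eq:ab}
\alpha b>(1-\sqrt\beta)^2.
\end{equation}
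Take $f$ from Lemma~\ref{lem:seq} with $\theta=\alpha b$, and choose $L\ge1$ such that $b^L\sup f\le1$.

The mobiles come in \emph{groups} of $d$, arranged in two trees with levels $0,\dots,L-1$. Each tree has one root group, at level $0$. For each mobile $u$ and each channel $c\in\{1,\dots,K\}$ there is a BS $j=(u,c)$, with a \emph{successor group} $G(j)$. If $u$ is at level $t<L-1$, then $G(j)$ is a new group at level $t+1$. If $t=L-1$, then $G(j)$ is the root group of the other tree.

A BS $j$ at level $t$ has a unique \emph{lineage} $(u_0,k_0),\dots,(u_t,k_t)=j$, in which $u_0$ is in a root group and $u_{s+1}\in G(u_s,k_s)$. The nonzero gains to $j$ are
\[
h_{u_sk_sj}=b^{\,t-s}\quad(0\le s\le t),\qquad h_{vcj}=\frac{\alpha}{\beta m}\quad(v\in G(j),\ 1\le c\le K).
\]
In particular, mobile $u$ on channel $c$ has gain $1$ to the BS $(u,c)$, and no gain exceeds $1$. We allow the network to have a further channel $0$, which is heard only by additional BSs that hear no other channel.

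\begin{proposition}
\label{prop:tree}
No feasible configuration places at least $m$ mobiles of every group on the channels $1,\dots,K$.
\end{proposition}
\begin{IEEEproof}
Fix such a choice of channels. For a BS $j$ of the trees, let $n(j)$ be the number of pairs $(u_s,k_s)$ in its lineage for which $u_s$ actually uses channel $k_s$. Put $q_v=0$ if $v$ uses channel $0$. For the other mobiles, put $q_v=1$ at level $0$, and
\[
q_v=b^{\,t}f(n(j))\qquad\text{if $v\in G(j)$ is at level $t\ge1$.}
\]
We verify~\eqref{eq:cert}. It is trivial at the BSs of channel $0$. Consider a BS $j$ at level $t$, and let $n=n(j)$.

This BS hears $n$ mobiles of its lineage. Number them $0,\dots,n-1$ from the root. If number $k$ is at level $s$, its value of $q$ is $b^sf(k)$. It therefore contributes $b^tf(k)$ to $Q_j$.

The BS also hears at least $m$ mobiles of $G(j)$, all with the same value of $q$. This value is at least $b^{t+1}f(n)$. For $t<L-1$ this is the definition, and for $t=L-1$ it follows from the choice of $L$. Each of these mobiles contributes at most $Q_j/m\le\beta Q_j$, so they satisfy~\eqref{eq:cert}. Moreover, if $n\ge1$, Lemma~\ref{lem:seq} gives
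\[
\beta Q_j\ge b^t\Big(\beta\sum_{k=0}^{n-1}f(k)+\alpha b\,f(n)\Big)\ge b^tf(n-1).
\]
As $f$ is nondecreasing, the mobiles of the lineage satisfy~\eqref{eq:cert} too. Lemma~\ref{lem:cert} completes the proof.
\end{IEEEproof}

To find continuum solutions we use a simple test. Suppose each pair $(i,c)$ with $x_{ic}>0$ has gain $1$ to some BS, and that
\begin{equation}
\label{eq:load}
\Lambda_j:=\beta\sum_{i,c}x_{ic}h_{icj}<\rho\qquad\text{for all }j.
\end{equation}
Then a sufficiently large common power density gives a $\rho$-solution.

\subsection{Overlapping Channels}
\begin{theorem}
\label{thm:sharp}
Let $0<\beta<1$ and $(1-\sqrt\beta)^2<\rho\le1$. There is a network with overlapping channels and common load $\beta$ that has a $\rho$-solution but no feasible configuration.
\end{theorem}
\begin{IEEEproof}
Choose $\alpha$ with $(1-\sqrt\beta)^2<\alpha<\rho$, and then $b<1$ satisfying~\eqref{eq:ab}. Use the tree network with $d=m$ and without channel $0$. By Proposition~\ref{prop:tree}, it has no feasible configuration. With $x_{ic}=1/K$,
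\[
\Lambda_j\le\alpha+\frac{\beta}{K(1-b)},
\]
which is less than $\rho$ when $K$ is large.
\end{IEEEproof}

\subsection{Two Orthogonal Channels}
\begin{theorem}
\label{thm:two}
Let $0<\beta\le1/16$ and $\rho=1-\sqrt\beta/4$. There is a network with two orthogonal channels and common load $\beta$ that has a $\rho$-solution but no feasible configuration.
\end{theorem}
\begin{IEEEproof}
Write $s=\sqrt\beta\le1/4$, and take
\[
K=1,\qquad d=2m-1,\qquad\alpha=1-\tfrac54s,\qquad b=1-\tfrac7{10}s.
\]
Then $\alpha b-(1-s)^2=s/20-s^2/8>0$, so~\eqref{eq:ab} holds. For each group, add one BS on channel $0$ that hears the members of that group with gain $1$ and hears nobody else. Channels $0$ and $1$ are orthogonal.

Suppose a feasible configuration places $k$ members of a group on channel $0$. They all use the same BS, and summing~\eqref{eq:feas} over them gives $k\beta<1$. Hence $k\le m-1$, and at least $m$ members of every group use channel $1$. This contradicts Proposition~\ref{prop:tree}.

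In the continuum, let each class place mass $\xi$ on channel $1$, where $d(1-\xi)=\rho(m-1)$. A BS of channel $0$ has $\Lambda_j=\rho\beta(m-1)<\rho$. Next,
\[
d\xi=m+(1-\rho)(m-1)\le(2-\rho)m,
\]
and $m/d\le16/31$ because $m\ge16$. So a BS of channel $1$ has
\[
\Lambda_j\le\frac{d\xi}{m}\,\alpha+\frac{\xi\beta}{1-b}\le(2-\rho)\Big(1-\frac54s+\frac{16}{31}\cdot\frac{10}{7}s\Big)\le\Big(1+\frac s4\Big)\Big(1-\frac s2\Big)<\rho.
\]
Thus~\eqref{eq:load} holds at every BS.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}
We compared discrete mobiles with a continuum of mobiles in uplinks with any number of BSs per channel and no peak power limits. Dividing the loads by $(1-\sqrt\beta)^2$ makes the continuum a safe model for both feasibility and total power, in networks of every size. With any larger margin, probing and cycle eviction turn a given continuum solution into a discrete one. The factor is exact when channels may overlap, and the loss is of order $\sqrt\beta$ even for two orthogonal channels.

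We have not determined the best constant for orthogonal channels. The networks of Section~\ref{sec:lower} use freely chosen gains, and a smaller margin may suffice under planar path loss. Peak power limits also remain to be treated, since Theorem~\ref{thm:main} bounds individual powers only in expectation.

\appendices
\section{Sums of Nonnegative Rank-One Matrices}
In the theorem of~\cite{MSS} quoted in Section~\ref{sec:rounding}, the expected sum is the identity, so its hypothesis on the norms is the same as condition~\eqref{eq:trace} below. We show that the same conclusion holds for the spectral radius when positive semidefiniteness is replaced by entrywise nonnegativity.

\begin{theorem}
Let $\epsilon>0$. Let $X_1,\dots,X_M$ be independent, finitely supported random square matrices, entrywise nonnegative and of rank at most one. Put $A_i=\E X_i$ and $A=\sum_iA_i$, and suppose that
\begin{equation}
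\label{eq:trace}
\tr(A_iA^n)\le\epsilon\qquad\text{for all $i$ and all $n\ge0$.}
\end{equation}
Then $\spr(\sum_iX_i)<(1+\sqrt\epsilon)^2$ with positive probability. For every $\epsilon>0$, the statement is false with any smaller constant.
\end{theorem}
\begin{IEEEproof}
Write $X_i=y_iu_i^T$ with nonnegative vectors $y_i$ and $u_i$ that depend only on $X_i$. Put $\rho=(1+\sqrt\epsilon)^{-2}$ and $F_{il}=\rho\,u_i^Ty_l$. The matrices $F$ and $\rho\sum_iX_i$ have the same nonzero eigenvalues. For $P=(i,l_1,\dots,l_n)$,
\[
w^\circ(P)=\rho^{n+1}\tr(X_iX_{l_1}\cdots X_{l_n}).
\]
By independence and nonnegativity, the expectations of these weights, for fixed $i$ and $n$, sum to at most $\rho^{n+1}\tr(A_iA^n)\le(\epsilon\rho)\rho^n$. Put $\beta=\epsilon\rho$ and $\delta=\sqrt\beta$. Then $\rho=(1-\delta)^2$, and Lemma~\ref{lem:local} shows that $\spr(F)<1$ with positive probability.

For the last assertion, take $\tau$ with $\max(1,\epsilon)<\tau<(1+\sqrt\epsilon)^2$. Now put $\rho=1/\tau$ and $\beta=\epsilon/\tau$. Then $\sqrt\rho+\sqrt\beta>1$, so we may form the network of Theorem~\ref{thm:sharp}. Let each mobile $i$ draw $c_i$ uniformly, and set
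\[
X_i=\epsilon\,(h_{ic_ij})_{j\in\cN}\;e_{(i,c_i)}^T.
\]
By~\eqref{eq:load}, $A\one\le\one$. No gain exceeds $1$, so~\eqref{eq:trace} holds. Suppose some outcome had $\spr(\sum_iX_i)<\tau$. With the association $a_i=(i,c_i)$, the matrix $F_{il}=\beta h_{lc_la_i}$ would then have spectral radius less than one. The powers $p=\beta\sigma^2(I-F)^{-1}\one$ would satisfy~\eqref{eq:feas}, contradicting Theorem~\ref{thm:sharp}. Hence every outcome has spectral radius at least $\tau$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{FM} G.~J. Foschini and Z.~Miljanic, ``A simple distributed autonomous power control algorithm and its convergence,'' \emph{IEEE Trans. Veh. Technol.}, vol.~42, 1993.
\bibitem{Yates} R.~D. Yates, ``A framework for uplink power control in cellular radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, 1995.
\bibitem{Hanly} S.~V. Hanly, ``An algorithm for combined cell-site selection and power control to maximize cellular spread spectrum capacity,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, 1995.
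\bibitem{Liu} W.~Liu, R.~Sun, Z.-Q. Luo, and J.~Li, ``Globally optimal joint uplink base station association and beamforming,'' arXiv:1512.04927, 2015.
\bibitem{SKS} C.~Singh, A.~Kumar, and R.~Sundaresan, ``Combined base station association and power control in multi-channel cellular networks,'' arXiv:1112.1892, 2011.
\bibitem{LL} G.~F. Lawler and V.~Limic, \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Program.}, vol.~46, 1990.
\bibitem{RT} P.~Raghavan and C.~D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{BF} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, 1981.
\bibitem{HS} D.~G. Harris and A.~Srinivasan, ``The Moser--Tardos framework with partial resampling,'' \emph{J. ACM}, vol.~66, 2019.
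\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol.~182, 2015.
\bibitem{EJ} E.~Ezeunala and H.~Jiang, ``Kadison--Singer in deterministic polynomial time,'' arXiv:2609.17266, 2026.
\bibitem{Kat} T.~Kathuria, ``A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture,'' arXiv:2609.18913, 2026.
\bibitem{JSS} A.~Jadbabaie, A.~Saberi, and S.~Sra, ``Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time,'' arXiv:2609.23855, 2026.
\bibitem{GK} C.~Gruber and H.~Kunz, ``General properties of polymer systems,'' \emph{Commun. Math. Phys.}, vol.~22, 1971.
\bibitem{Shearer} J.~B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol.~5, 1985.
\bibitem{SS} A.~D. Scott and A.~D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol.~118, 2005.
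\bibitem{Ros} M.~Rosenfeld, ``Another approach to non-repetitive colorings of graphs of bounded degree,'' \emph{Electron. J. Combin.}, vol.~27, 2020.
\bibitem{FH} J.~A. Fill and M.~Huber, ``The randomness recycler: A new technique for perfect sampling,'' in \emph{Proc. IEEE FOCS}, 2000.
\bibitem{MT} R.~A. Moser and G.~Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' \emph{J. ACM}, vol.~57, 2010.
\bibitem{AIS} D.~Achlioptas, F.~Iliopoulos, and A.~Sinclair, ``Beyond the Lov\'asz local lemma: Point to set correlations and their algorithmic applications,'' in \emph{Proc. IEEE FOCS}, 2019.
\bibitem{Wilson} D.~B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{Proc. ACM STOC}, 1996.
\bibitem{XSC} M.~Xiao, N.~B. Shroff, and E.~K.~P. Chong, ``Distributed admission control for power-controlled cellular wireless systems,'' \emph{IEEE/ACM Trans. Netw.}, vol.~9, 2001.
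\end{thebibliography}

\end{document}
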